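# Convex and Completely Monotone Learning Curves in the Agnostic Classification Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning curve is convex if each additional example lowers the expected error by no more than the previous one did. We determine when this can be guaranteed for all distributions in binary classification. There is a universally consistent algorithm whose learning curve is always convex, and even completely monotone. For uniform (agnostic PAC) learning the answer is different: a hypothesis class can be learned with convex curves if and only if it has a Euclidean embedding with positive margin. In particular, thresholds cannot be so learned, although every VC class can be learned with monotone curves. The sample complexity under the convexity constraint is governed by the square of the approximate factorization norm of the class. If convexity is required only from some sample size on, every class of VC dimension $d$ becomes learnable, and the worst-case delay lies between $d-1$ and a polynomial in $d$. The constructions rest on an exact formula for ties in a majority vote and on a moment identity for Legendre polynomials.

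## 1. Introduction

The learning curve of an algorithm is its expected error as a function of the sample size. Such a curve is commonly expected to decrease and to show diminishing returns. This paper is about the second property.

Let $\mathcal X$ be a measurable space, let $\mathcal Y:=\{-1,1\}$, and let $(X,Y)$ have an unknown distribution $D$ on $\mathcal X\times\mathcal Y$. The error of a hypothesis $h:\mathcal X\to\mathcal Y$ is $\operatorname{err}(h,D):=\mathsf P(h(X)\ne Y)$. Its infimum over all measurable $h$ is the Bayes error $R^*(D)$.

A function $f:\mathcal X\to[-1,1]$ will stand for the random hypothesis $\operatorname{sgn}(f-U)$, with $U$ uniform on $[-1,1]$. Its expected error is $\frac12(1-G(f))$, where
$$G(f):=\mathsf E\,Yf(X)$$
is the *gain* of $f$.

A *learning algorithm* $L$ maps a sample $Z_m$ of $m\ge0$ independent copies of $(X,Y)$ to such a function, measurably and possibly at random. Put
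$$g_m(L):=\mathsf E\,G(L(Z_m)),\qquad R_m(L,D):=\tfrac12\big(1-g_m(L)\big).$$
The sequence $(R_m(L,D))_{m\ge0}$ is the *learning curve*. The algorithm is *universally consistent* if $R_m(L,D)\to R^*(D)$ for all $D$.

We call $L$ *monotone*, or *convex*, if its curve is nonincreasing, or convex, for every $D$. We call it *completely monotone* (c.m.) if for every $D$ there is a finite nonnegative measure $\rho$ such that
$$R_m(L,D)=\int_{[0,1]}t^m\,\rho(dt),\qquad m=0,1,\dots,\tag{1.1}$$
with $0^0:=1$. By Hausdorff's theorem, (1.1) means that the differences of all orders alternate in sign. Thus c.m. algorithms are convex. Convex algorithms are monotone, because a bounded convex sequence cannot increase. We add the words "from $r$ on" when a property is required only of $(R_{r+n})_{n\ge0}$.

Whenever a hypothesis class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is involved, $\mathcal X$ is taken to be countable, and $d\ge1$ denotes the VC dimension of $\mathcal H$. The maximal expected excess risk is
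$$\mathfrak R_m(L):=\sup_D\Big(R_m(L,D)-\inf_{h\in\mathcal H}\operatorname{err}(h,D)\Big),$$
and $L$ *learns* $\mathcal H$ if $\mathfrak R_m(L)\to0$. The output of $L$ need not belong to $\mathcal H$. Empirical risk minimization (ERM) satisfies
$$\mathfrak R_m(\mathrm{ERM})\le C\sqrt{d/m};\tag{1.2}$$
see [1, Theorem 4.9]. Throughout, $C$ denotes universal constants, not always the same.

Devroye, Györfi and Lugosi [5, Problem 6.16] asked whether a universally consistent rule can be monotone. Interest in the question was renewed by Viering, Mey and Loog [14, 20]. It was answered by Pestov [17], and in greater generality by Bousquet et al. [2].

**Theorem A** ([17, 2]). *On every standard Borel space there is a monotone, universally consistent algorithm. Every class of finite VC dimension is learned by a monotone algorithm.*

The algorithms behind Theorem A discard examples, so their curves have long flat stretches. They are therefore not convex: a bounded convex sequence that is flat at one step stays flat.

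The corresponding questions for convexity appear to have been open, although we have not seen them stated as formal conjectures. Convexity is the assumption under which Mohr and van Rijn [15] extrapolate learning curves to discard models. Yan, Mohr and Viering [21] include it in their definition of a well-behaved curve, and find it significantly violated in about a tenth of the curves they examine. Sellke and Yin [18] prove complete monotonicity of the Kullback–Leibler risk of maximum likelihood in well-specified Gaussian and Gamma models. We know of no distribution-free analogue of Theorem A.

Our starting point is the exact analysis of voting by Kontorovich and Pinelis [11]. Let $V_k^b$ be the sum of $k$ independent signs with mean $b$. For $b\in[0,1]$, let
$$\operatorname{bayes}(k,b):=\mathsf P(V_k^b<0)+\tfrac12\,\mathsf P(V_k^b=0).$$
For countable $\mathcal X$, write $p_x:=\mathsf P(X=x)$, $\beta_x:=\mathsf E(Y\mid X=x)$ and $\sigma_x:=p_x\beta_x$.

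**Theorem B** ([11]). *Let $\mathcal X=\{1,\dots,d\}$ and $\mathcal H=\mathcal Y^{\mathcal X}$. Let $L^*$ label each point by a majority vote of the examples at that point, with ties broken fairly. Then*
$$R_m(L^*,D)=R^*(D)+\sum_xp_x|\beta_x|\,\mathsf E\operatorname{bayes}(N_x,|\beta_x|),$$
*where $N_x$ is binomial with parameters $m$ and $p_x$. The algorithm $L^*$ is minimax, and $\mathfrak R_m(L^*)\sim c_\infty\sqrt{d/m}$ as $m/d\to\infty$, with $c_\infty=0.16997\dots$. Moreover, $\operatorname{bayes}(2i+1,b)=\operatorname{bayes}(2i+2,b)$ for all $i\ge0$, and $\operatorname{bayes}(\cdot,b)$ is convex on $\{0,1,3,5,\dots\}$.*

So even a single vote has a staircase as its curve, and the steps come from ties:
$$\mathsf P(V_{2i}^b=0)=\tau_i\,(1-b^2)^i,\qquad \tau_i:=4^{-i}\binom{2i}{i}.\tag{1.3}$$
In [11], the ties and the convex minorant of the staircase are used to bound the minimax risk. We use them to build algorithms. After normalization, (1.3) yields a bounded statistic whose mean is exactly geometric in the number of votes. This statistic controls the speed at which an algorithm passes from a weak rule to a strong one.

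| symbol | meaning | introduced in |
|---|---|---|
| $G$, $g_m$, $R_m$ | gain, mean gain, expected error | Section 1 |
| $\mathfrak R_m$ | maximal expected excess risk | Section 1 |
| $\Gamma_\alpha$ | approximate factorization norm | (2.2) |
| $m_{\rm cvx}$, $m_{\rm cm}$ | constrained sample complexities | before Theorem 2.4 |
| $W$, $w$ | a safe rule and its mean gain | before Theorem 2.7 |
| $T_i$ | tie statistic | (A.1) |
| $\psi_{k,\lambda}$ | mixing weights | (B.1) |

Section 2 contains the results and Section 3 their proofs. The identities for votes and for Legendre polynomials are in Appendices A and B.

## 2. Results: statements and discussion

In the setting of Theorem B, a simple randomization removes the staircase.

**Proposition 2.1.** *Let $L$ keep each example independently with probability $\frac12$ and apply $L^*$ to those kept. Then $L$ is c.m., and $\mathfrak R_m(L)\le(\sqrt2+o(1))\,c_\infty\sqrt{d/m}$ as $m/d\to\infty$.*

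On a general space no fixed partition is consistent. The algorithm has to keep moving to richer hypotheses, and it must do so without ever steepening its curve. Our first main result is that this is possible.

**Theorem 2.2.** *Suppose that the $\sigma$-algebra of $\mathcal X$ is countably generated, as it is for every separable metric space. Then there is a universally consistent algorithm that is completely monotone, and hence convex.*

The second part of Theorem A does not extend in the same way. Say that $\mathcal H$ has *margin* $\gamma>0$ if there are vectors $u_x,v_h$ in the unit ball of a Hilbert space such that
$$h(x)\langle v_h,u_x\rangle\ge\gamma\quad\text{for all }h\in\mathcal H,\ x\in\mathcal X.\tag{2.1}$$

**Theorem 2.3.** *The following are equivalent.*

1. *Some c.m. algorithm learns $\mathcal H$.*
2. *Some convex algorithm learns $\mathcal H$.*
3. *Some convex algorithm has $\mathfrak R_m<\frac12$ for some $m$.*
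4. *$\mathcal H$ has a positive margin.*

There is also a quantitative version. For $0\le\alpha<1$, let $\Gamma_\alpha$ be the infimum of the numbers $\Gamma$ for which there are vectors in a Hilbert space with
$$\|u_x\|\le1,\qquad\|v_h\|\le\Gamma,\qquad|h(x)-\langle v_h,u_x\rangle|\le\alpha\tag{2.2}$$
for all $h$ and $x$. This is the approximate $\gamma_2$ norm of $\mathcal H$; cf. [6, 12]. Let $m_{\rm cvx}(\varepsilon)$ be the least $m\ge1$ for which some convex algorithm has $\mathfrak R_m\le\varepsilon$, or $\infty$ if there is none. Define $m_{\rm cm}(\varepsilon)\ge m_{\rm cvx}(\varepsilon)$ in the same way for c.m. algorithms.

**Theorem 2.4.** *Let $0<\eta\le\varepsilon<\frac12$ and $\Gamma:=1+\Gamma_{2\varepsilon-\eta}$. Then*
$$\frac{(\Gamma_{2\varepsilon}-1)_+^2}{8\varepsilon}\le m_{\rm cvx}(\varepsilon)\le\frac{Cd}{\eta^8}\,\Gamma^2\ln(2\Gamma),\qquad m_{\rm cm}(\varepsilon)\le(\Gamma/\eta)^C.$$

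**Remark 2.5.** Fix $\varepsilon<\frac12$. For thresholds on $N$ points the best margin is of order $1/\log N$ [9], and dyadic decomposition gives $\Gamma_0=O(\log N)$. So $m_{\rm cvx}(\varepsilon)$ is of order at least $\log^2N$ and at most $\log^2N\log\log N$, although $d=1$. Thresholds on the integers are not learned by any convex algorithm.

For parities on $\{0,1\}^d$ the margin is at most $2^{-d/2}$ [8]. Convexity therefore raises their sample complexity from order $d$ to order at least $2^d$.

The lower bound in Theorem 2.4 comes from the first step of the curve. It is natural to ask what happens if the first few steps are exempt.

Recall that a *compression scheme of size $k$* [13] consists of a finite set $I$ and a map $\Phi$ with the following property. Every finite sample labeled by some $h\in\mathcal H$ has a subsample $S$ of at most $k$ examples such that, for some $\iota\in I$, the hypothesis $\Phi(S,\iota)$ agrees with the whole sample. Every VC class has such a scheme. Moran and Yehudayoff [16] obtained $k=2^{O(d)}$, and Cai et al. [3] recently obtained $k=O(d^2\log^2(2d))$.

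**Theorem 2.6.**

1. *A class with a compression scheme of size $k$ is learned by an algorithm that is c.m. from $k$ on. In particular, this applies to every VC class, with $k$ as above.*
2. *For each $d\ge2$ there is a class of VC dimension $d$ for which every algorithm that is convex from $d-2$ on has $\mathfrak R_m\ge\frac12$ for all $m$.*

Thus a delay of one step suffices for thresholds, but no fixed delay suffices for all VC classes.

Apart from Proposition 2.1, all our c.m. algorithms come from one transformation. A *safe rule of order $r$* is a possibly randomized map $W$ from samples of size $r+1$ to $[-1,1]$-valued functions, whose mean gain $w=w(D)$ is nonnegative for every $D$. For example, if a random function $\varphi:\mathcal X\to[-1,1]$ is computed from the first $r$ examples, then
$$W:=Y_{r+1}\,\varphi(X_{r+1})\,\varphi\quad\text{is safe, with}\quad w=\mathsf E\,G(\varphi)^2.\tag{2.3}$$

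**Theorem 2.7.** *Let $W$ be a safe rule of order $r$, and let $A$ be any algorithm. Then there is an algorithm $L$ that is c.m. from $r$ on, has $R_m(L,D)\le\frac12$ for all $m$ and $D$, and satisfies*
$$R_m(L,D)\le R_n(A,D)+\varepsilon\quad\text{whenever}\quad m\ge\Big(\frac{(r+2)(n+1)}{\varepsilon\,w(D)}\Big)^C,$$
*for all $n\ge0$, all $\varepsilon\in(0,1]$, and all $D$ with $w(D)>0$.*

The proof is guided by the inequality $g_m-g_0\le m(g_1-g_0)$, which every convex algorithm obeys. Accordingly, we first build a sequence of stages whose gains increase, and each of which is bounded by a multiple of $w$. The tie statistic supplies this bound. We then mix the stages with weights depending on $m$. The weights cannot be exactly of the form needed for (1.1), but their defect is a small multiple of $1/(m-r+1)$, and the safe rule absorbs it.

**Remark 2.8.** Several ingredients are borrowed. Validation among the outputs of $A$, damping by a factor that tends to $1$, and the choice between $h$ and $-h$ by a vote are all used in [2]. The connection between margins and weak learning from correlations is due to Feldman [7]. It was applied to non-interactive local privacy by Daniely and Feldman [4], and the approximate $\gamma_2$ norm plays a similar role there [6]. The kernel in the proof of Theorem 2.3 is that of Shalev-Shwartz, Shamir and Sridharan [19].

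**Remark 2.9.** Unlike Pestov's rule, our algorithms are randomized, and this cannot be avoided. On a one-point space with $\mathsf EY=b$, suppose that a convex algorithm tosses a fair coin at $m=0$ and is deterministic at $m=1$. Monotonicity forces it to copy the observed label, so $g_1=b^2$. The vote is a Bayes rule for the pair $\pm b$, and two votes are no better than one. Hence $g_2=g_1$, and the curve is constant from then on.

The exponents in our upper bounds are large and have not been optimized. We do not claim that $L$ in Theorem 2.7 retains the rate of convergence of $A$.

## 3. Proofs

We prove Proposition 2.1 and then Theorems 2.7, 2.2, 2.4, 2.3 and 2.6. When a class is given, we write $G^*:=\sup_{h\in\mathcal H}G(h)$.

**Proof of Proposition 2.1.** The number of examples kept at $x$ is binomial with parameters $m$ and $p_x/2$. Put $a_x:=\sqrt{1-\beta_x^2}$. Theorem B and Lemma A.2 give
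$$R_m(L,D)=R^*(D)+\sum_{x:\,\beta_x\ne0}\frac{p_x\beta_x^2}{2\pi}\int_0^\pi\frac{\big(1-\frac12p_x(1-a_x\cos t)\big)^m}{1-a_x\cos t}\,dt.$$
The base of the $m$th power lies in $[0,1]$, so (1.1) holds.

Next, $\mathfrak R_m(L)\le\mathsf E\,\mathfrak R_N(L^*)$, where $N$ is binomial with parameters $m$ and $\frac12$. For fixed $\delta\in(0,1)$,
$$\mathsf P\big(N<(1-\delta)m/2\big)\le e^{-\delta^2m/2}=o\big(\sqrt{d/m}\big).$$
Apply Theorem B on the complementary event, and let $\delta\downarrow0$. ∎

**Proof of Theorem 2.7.**

*Step 1: the stages.* Let $f$ be the output of $W$ on the first $r+1$ examples. For each $j\ge1$, take three further disjoint blocks of examples, and use independent internal randomness throughout.

- The first block has $2^j$ examples. Run $A$ on each of its initial segments, including the empty one. Together with $f$, this gives $2^j+2$ candidates.
- The second block has $128j\,16^j$ examples. Let $M_j$ be the first candidate with the largest empirical gain on this block.
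- The third block has $4^{j+1}$ groups of $r+2$ examples. In each group, run $W$ on $r+1$ examples to get $f'$, evaluate $Yf'(X)$ on the remaining example, and round the result at random to a sign with the same mean. This gives $4^{j+1}$ independent signs with mean $w$. Let $T$ be the statistic $T_{4^j}$ of Lemma A.1, computed from these signs.

The number of examples used, counting the first $r+1$, is
$$k_j:=r+1+2^j+128j\,16^j+4^{j+1}(r+2)\le33(r+2)\,32^j.$$
Define
$$F_0:=\tfrac16f,\qquad F_j:=(1-2^{-j-1})\big(\tfrac13Tf+(1-T)M_j\big).$$
Since $0\le T\le\frac32$, we have $\frac13T+|1-T|\le1$. So $F_j$ takes values in $[-1,1]$.

Let $\theta_j:=\mathsf E\,G(F_j)$, $\Delta_0:=\theta_0=w/6$ and $\Delta_j:=\theta_j-\theta_{j-1}$. We claim that
$$0\le\Delta_j\le2^{j+1}w\qquad(j\ge1).\tag{3.1}$$

Let $a_j^*$ be the expectation of the largest true gain among the candidates at stage $j$. These candidates are distributed as a sublist of those at stage $j+1$, so $a_j^*$ is nondecreasing. Also $a_j^*\ge w$, and $a_j^*\ge g_n(A)$ for $n\le2^j$. For $a_j:=\mathsf E\,G(M_j)$, Hoeffding's maximal inequality gives
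$$0\le a_j^*-a_j\le\sqrt{\frac{2\ln(2^j+2)}{128j\,16^j}}\le\frac{4^{-j}}6.$$
By Lemma A.1,
$$\chi_j:=1-\mathsf ET=1-(1-w^2)^{4^j}\le\min(1,4^jw^2)\le2^jw.$$
Since $T$ is independent of $(f,M_j)$,
$$\theta_j=(1-2^{-j-1})\Big(\frac w3+\chi_j\Big(a_j-\frac w3\Big)\Big).$$

Put $B_0:=w/3$ and $B_j:=w/3+\chi_j(a_j^*-w/3)$. This sequence is nondecreasing, because both factors of the product are nonnegative and nondecreasing. The last three displays give
$$(1-2^{-j-1})B_j-2^{-j}\,\frac w6\le\theta_j\le(1-2^{-j-1})B_j,\tag{3.2}$$
which also holds for $j=0$. Hence $\Delta_j\ge2^{-j-1}B_j-2^{-j}w/6\ge0$. Consequently $\Delta_j\le\theta_j\le B_j\le w/3+2^jw$. This proves (3.1).

*Step 2: mixing the stages.* Let $\lambda_j:=1/(36\cdot4^jk_j^4)$. In the notation of Lemma B.1, set
$$\psi_0(n):=\Pi_1(n)=\frac n{n+1},\qquad\psi_j:=\psi_{k_j,\lambda_j}\quad(j\ge1).$$
Since $k_j$ increases and $\lambda_j$ decreases, $1\ge\psi_0\ge\psi_1\ge\dots\ge0$. Moreover, $\psi_0(0)=0$, and $\psi_j(n)=0$ for $n<k_j$.

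On fewer than $r$ examples, let $L$ output $0$. On $r+n$ examples, let it output
$$\sum_{j\ge0}\big(\psi_j(n)-\psi_{j+1}(n)\big)F_j.$$
The weights are nonnegative and sum to at most $1$. Every stage with a nonzero weight has enough examples. Summation by parts gives
$$g_{r+n}(L)=\sum_{j\ge0}\Delta_j\psi_j(n)\ge0.\tag{3.3}$$
In particular $R_m(L,D)\le\frac12$ for all $m$.

Put $\theta_\infty:=\lim\theta_j\le1$ and $e_j:=3k_j^4\lambda_j=4^{-j}/12$. Then (3.3) can be rewritten as
$$2R_{r+n}(L,D)=(1-\theta_\infty)+\frac1{n+1}\Big(\frac w6-\sum_{j\ge1}\Delta_je_j\Big)+\sum_{j\ge1}\Delta_j\Big(1-\psi_j(n)+\frac{e_j}{n+1}\Big).$$
By (3.1), $\sum_{j\ge1}\Delta_je_j\le w/6$. The sequences $1$ and $1/(n+1)$ are moment sequences of nonnegative measures on $[0,1]$. By Lemma B.1, so is each bracket in the last sum. All coefficients are nonnegative, and the sum converges at $n=0$. Therefore $L$ is c.m. from $r$ on.

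*Step 3: accuracy.* Given $n$, $\varepsilon$ and $w>0$, let $j$ be the least integer with $2^j\ge2(n+1)/(\varepsilon w)$. Then $2^{-j}\le\varepsilon/2$ and $1-\chi_j\le e^{-4^jw^2}\le\varepsilon/2$. By (3.2),
$$\theta_j\ge B_j-2^{-j}\ge\chi_ja_j^*-\varepsilon/2\ge g_n(A)-\varepsilon.$$
For $l\ge2/(\varepsilon\lambda_j)$, Lemma B.1 gives $1-\psi_j(l)\le2/(\lambda_jl)\le\varepsilon$. So (3.3) yields
$$g_{r+l}(L)\ge\psi_j(l)\,\theta_j\ge g_n(A)-2\varepsilon.$$

Finally, let $\Lambda:=(r+2)(n+1)/(\varepsilon w)\ge2$. Each of $2^{j-1}$, $r+2$ and $1/\varepsilon$ is at most $\Lambda$. Hence $r+2/(\varepsilon\lambda_j)\le\Lambda^C$. ∎

**Proof of Theorem 2.2.** Let $S_0,S_1,\dots$ list a countable algebra generating the $\sigma$-algebra. Use (2.3) with $r=0$, taking $\varphi=1_{S_l}$ with probability $2^{-l-1}$. Then
$$w=\sum_{l\ge0}2^{-l-1}\big(\mathsf E\,Y1_{S_l}(X)\big)^2.$$
Let $A$ output $2\cdot1_{S_n}-1$ on every sample of size $n$. Each measurable set can be approximated in measure by sets of the algebra, so $\inf_nR_n(A,D)=R^*(D)$.

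The algorithm $L$ of Theorem 2.7 is c.m., and its error tends to $R^*(D)$ whenever $w>0$. If $w=0$, the signed measure $S\mapsto\mathsf E\,Y1_S(X)$ vanishes on the algebra, and hence identically. Then every hypothesis has error $\frac12=R^*(D)$. ∎

The following consequence of Theorem 2.7 will be used three times.

**Lemma 3.1.** *Let $d<\infty$, let $W$ be a safe rule of order $r$, and let $L$ be given by Theorem 2.7 with $A=\mathrm{ERM}$. Let $\varepsilon,w_0\in(0,1]$, and suppose that $G^*>2\varepsilon$ implies $w\ge w_0$. Then $\mathfrak R_m(L)\le\varepsilon$ for all $m\ge\big((r+2)d/(\varepsilon w_0)\big)^C$.*

*Proof.* If $G^*\le2\varepsilon$, the excess risk is at most $\varepsilon$ because $R_m\le\frac12$. Otherwise, use (1.2) to choose $n\le Cd/\varepsilon^2$ with $\mathfrak R_n(\mathrm{ERM})\le\varepsilon/2$, and apply Theorem 2.7 with tolerance $\varepsilon/2$. ∎

We also use the familiar fact that margin $\gamma$ implies
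$$d\le\gamma^{-2}.\tag{3.4}$$
Indeed, if $x_1,\dots,x_k$ are shattered, then $\|\sum_is_iu_{x_i}\|\ge\gamma k$ for all signs $s_i$, while the average of the squared norm over the signs is at most $k$.

**Proof of Theorem 2.4.**

*The lower bound.* Let $L$ be convex with $\mathfrak R_m(L)\le\varepsilon$, and put $\alpha:=2\varepsilon$. Average the outputs of $L$ over its internal randomness. Write $f_0(x)$ for the averaged output on the empty sample, and $J(x,x')+y'K(x,x')$ for that on the single example $(x',y')$. Then $|f_0|\le1$ and $|K|\le1$. For finitely supported $D$,
$$g_1-g_0=\sum_{x,x'}\sigma_xp_{x'}\big(J(x,x')-f_0(x)\big)+\sum_{x,x'}\sigma_x\sigma_{x'}K(x,x').$$

Since $L$ is monotone, this is nonnegative. It remains so when $p$ is kept fixed and $\sigma$ is replaced by $t\sigma$, $|t|\le1$. Hence the first sum, which is linear in $\sigma$, vanishes, and the second is nonnegative.

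Every finitely supported $\sigma$ with $\|\sigma\|_1\le1$ arises from some $D$. So the symmetric part of $K$ is positive semidefinite, and equals $\langle u_x,u_{x'}\rangle$ for some vectors with $\|u_x\|\le1$. With $u(\sigma):=\sum_x\sigma_xu_x$, we have $g_1-g_0=\|u(\sigma)\|^2$.

Fix $h\in\mathcal H$ and put $\ell(\sigma):=\sum_x\sigma_x(h(x)-f_0(x))$. Accuracy and convexity give $G(h)-\alpha\le g_m\le g_0+m(g_1-g_0)$. That is,
$$\ell(\sigma)\le\alpha+m\|u(\sigma)\|^2\quad\text{if }\|\sigma\|_1\le1.$$
For any finitely supported $\sigma\ne0$, apply this to $\sigma/s$, where $s:=\|\sigma\|_1+\sqrt{m/\alpha}\,\|u(\sigma)\|$. We obtain
$$\ell(\sigma)\le\alpha\|\sigma\|_1+V\|u(\sigma)\|,\qquad V:=2\sqrt{\alpha m}.$$

By the Hahn–Banach theorem, the functional $(\sigma,u(\sigma))\mapsto\ell(\sigma)$ extends to all pairs $(\sigma,z)$ with the bound $\alpha\|\sigma\|_1+V\|z\|$. The extension has the form $\sum_xe_x\sigma_x+\langle v,z\rangle$, with $|e_x|\le\alpha$ and $\|v\|\le V$. Taking $\sigma$ to be a unit mass gives
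$$|h(x)-f_0(x)-\langle v,u_x\rangle|\le\alpha\quad\text{for all }x.$$
The vectors $(1+V)^{-1/2}(f_0(x),V^{1/2}u_x)$ and $(1+V)^{1/2}(1,V^{-1/2}v)$ now satisfy (2.2) with $1+V$ in place of $\Gamma$. Thus $\Gamma_{2\varepsilon}\le1+\sqrt{8\varepsilon m}$, as required.

*The bound on $m_{\rm cm}$.* Assume $\Gamma<\infty$, and take vectors as in (2.2) with $\alpha=2\varepsilon-\eta$. They give margin at least $\eta/\Gamma$, so $d\le\Gamma^2/\eta^2$ by (3.4). Let $\bar u:=\mathsf E\,Yu_X$. Since $G(h)\le2\varepsilon-\eta+\Gamma\|\bar u\|$,
$$G^*>2\varepsilon\quad\text{implies}\quad\|\bar u\|\ge\eta/\Gamma.\tag{3.5}$$
The rule $x\mapsto Y_1\langle u_{X_1},u_x\rangle$ is safe of order $0$, with $w=\|\bar u\|^2$. Apply Lemma 3.1 with $w_0=\eta^2/\Gamma^2$, and note that $\Gamma/\eta\ge2$.

*The upper bound on $m_{\rm cvx}$.* Here the tie statistic itself sets the pace. Put
$$\delta:=\frac{\eta^2}{8\Gamma},\qquad\kappa:=\sqrt{2\ln\frac4{\eta\delta}}.$$
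Independently of the data, draw a centered Gaussian process $(\xi_x)$ with covariance $\langle u_x,u_{x'}\rangle$. Let $\varphi(x)$ be $\xi_x/\kappa$ truncated to $[-1,1]$, and let $b:=G(\varphi)$.

The variable $\zeta:=\sum_x\sigma_x\xi_x$ is centered normal with variance $\|\bar u\|^2$, and
$$\mathsf E|\kappa b-\zeta|\le\sup_x\mathsf E(|\xi_x|-\kappa)_+\le e^{-\kappa^2/2}=\eta\delta/4.$$
If $G^*>2\varepsilon$, then (3.5) gives $\mathsf P(|\zeta|\le2\delta)\le2\delta/\|\bar u\|\le\eta/4$. By Markov's inequality, in that case
$$\mathsf P(|b|\ge\delta/\kappa)\ge1-\eta/2.\tag{3.6}$$

Let $k$ be odd, and let $\hat h$ be the output of ERM on the first $k$ examples. Let $M$ be $\hat h$ multiplied by the majority of the signs $Y_l\hat h(X_l)$, $k<l\le2k$. Given $\hat h$, with $c:=|G(\hat h)|$, the mean gain of $M$ is $c\,(1-2\operatorname{bayes}(k,c))$. This is nonnegative, and by Hoeffding's inequality it is at least $c-2ce^{-kc^2/2}\ge c-2/\sqrt k$. So, by (1.2), there is a $k\le Cd/\eta^2$ such that for all $D$
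$$a:=\mathsf E\,G(M)\ge\max(0,\,G^*-\eta/2).$$

For $l>2k$, round $Y_l\varphi(X_l)$ at random to a sign with the same mean. Compute $T_i$ from the first $4i$ of these signs, and set
$$H_i:=\tfrac\eta2\,Y_1\varphi(X_1)\,\varphi+\big(1-\tfrac\eta2\big)(1-T_i)M,\qquad i\ge0.$$
These functions take values in $[-1,1]$. The function $H_i$ needs at most $2k+4i$ examples, and $H_0$ needs only one, because $T_0=1$. By Lemma A.1, the mean gain of $H_i$ given $\varphi$ is
$$\tfrac\eta2\,b^2+\big(1-\tfrac\eta2\big)\,a\,\big(1-(1-b^2)^i\big).$$

Put $n_0:=2k+4$ and $n_1:=\lceil2n_0/\eta\rceil$. Let $L$ output $0$ at $m=0$ and $H_i$ at $m=n_0+in_1$, and let it interpolate linearly in between. Enough examples are always available, since $n_1\ge4$. Given $\varphi$, the mean gain is piecewise linear in $m$, with successive slopes
$$\frac{\eta b^2}{2n_0}\qquad\text{and then}\qquad\frac{(1-\eta/2)\,a\,b^2(1-b^2)^i}{n_1},\quad i=0,1,\dots.$$
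These slopes are nonnegative and nonincreasing. Averaging over $\varphi$ shows that $L$ is convex and that $g_m(L)\ge0$.

If $G^*\le2\varepsilon$, the excess risk is therefore at most $\varepsilon$ for all $m$. Otherwise take $i:=\lceil(\kappa/\delta)^2\ln(2/\eta)\rceil$ and $m:=n_0+in_1$. By (3.6),
$$g_m(L)\ge(1-\eta/2)^3a\ge G^*-2\eta\ge G^*-2\varepsilon.$$
This $m$ does not depend on $D$, and
$$m\le Cd\,\eta^{-7}\,\Gamma^2\ln(32\Gamma/\eta^3)\ln(2/\eta)\le Cd\,\eta^{-8}\,\Gamma^2\ln(2\Gamma).\qquad∎$$

**Proof of Theorem 2.3.** Clearly (1) implies (2), and (2) implies (3).

If (3) holds, then $m_{\rm cvx}(\varepsilon)<\infty$ for some $\varepsilon\in(0,\frac12)$. By Theorem 2.4, $\Gamma_{2\varepsilon}<\infty$. Vectors as in (2.2), with $v_h$ divided by $\Gamma$, then have margin $(1-2\varepsilon)/\Gamma$. This gives (4).

Now assume (2.1), so that $d<\infty$ by (3.4). Let
$$K(x,x'):=\frac1{2-\langle u_x,u_{x'}\rangle}=\sum_{l\ge0}2^{-l-1}\langle u_x^{\otimes l},u_{x'}^{\otimes l}\rangle\in(0,1].$$
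The rule $W:=Y_1K(X_1,\cdot)$ is safe of order $0$, with $w=\sum_l2^{-l-1}\|\mathsf E\,Yu_X^{\otimes l}\|^2$.

Given $\varepsilon\in(0,1]$, choose a polynomial $\sum_lq_lt^l$ within $\varepsilon$ of $\operatorname{sgn}t$ for $\gamma\le|t|\le1$. Substituting $t=\langle v_h,u_X\rangle$, we get for every $h\in\mathcal H$
$$G(h)\le\varepsilon+\sum_l|q_l|\,\|\mathsf E\,Yu_X^{\otimes l}\|\le\varepsilon+\Big(w\sum_l2^{l+1}q_l^2\Big)^{1/2}.$$
So the hypothesis of Lemma 3.1 holds for every $\varepsilon$, with $w_0$ depending only on $\varepsilon$ and $\gamma$. The algorithm in that lemma does not depend on $\varepsilon$, and (1) follows. ∎

**Proof of Theorem 2.6.** (1) A class with a compression scheme has $d<\infty$. Indeed, the scheme produces only polynomially many labelings of $N$ points.

Call a *code* a choice of a length $l\le k$, labels $y_1,\dots,y_l$, and an index $\iota\in I$. Let $Q$ be the number of codes. Choose a code uniformly at random, and use (2.3) with $r=k$ and
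$$\varphi:=\Phi\big(((X_1,y_1),\dots,(X_l,y_l)),\iota\big).$$

Fix $D$, $h\in\mathcal H$ and $\varepsilon\in(0,1]$, and let $\mu$ be the law of $X$. Let $p_*$ be the probability that $\mu\{\varphi\ne h\}\le\varepsilon/2$. Draw $N\ge k$ points from $\mu$ and label them by $h$. For some ordered $k$-tuple of distinct indices and some code, the reconstruction agrees with $h$ at the other $N-k$ points. The union bound of [13] gives
$$1\le N^kQ\big(p_*+(1-\varepsilon/2)^{N-k}\big).$$
Hence $p_*\ge1/(2N^kQ)$ for a suitable $N$ depending only on $k$, $Q$ and $\varepsilon$.

If $G(h)>2\varepsilon$, then $G(\varphi)>\varepsilon$ with probability at least $p_*$. So $w\ge\varepsilon^2/(2N^kQ)$, and Lemma 3.1 applies.

(2) Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over the primes $q\ge d$. For each polynomial $P$ of degree less than $d$ over some $\mathbb F_q$, let $h_P$ equal $1$ on the graph of $P$ and $-1$ elsewhere. By interpolation, this class shatters $d$ points of a plane with distinct abscissas. It shatters no $d+1$ points, because these would lie on one graph, and any $d$ of them would determine it.

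Define $D_P$ as follows. The label $Y$ is a fair sign, and $X=(s,t)$ with $s$ uniform on $\mathbb F_q$ and independent of $Y$. If $Y=1$, then $t=P(s)$. If $Y=-1$, then $t$ is uniform and independent of $s$. Thus $\operatorname{err}(h_P,D_P)=1/(2q)$.

Let $\bar g_m$ be the mean gain of an algorithm under $D_P$, averaged over a uniformly random $P$. Suppose $m\le d-1$. With probability at least $1-d^2/q$, the $m$ training points and the test point have distinct abscissas. Given such abscissas, the ordinates are independent, uniform, and independent of the labels. The test label is then independent of the prediction. Hence
$$|\bar g_m|\le d^2/q\qquad(m\le d-1).$$

If the algorithm is convex from $d-2$ on, then for $m\ge d$
$$\bar g_m\le\bar g_{d-2}+(m-d+2)(\bar g_{d-1}-\bar g_{d-2})\le(2m+1)d^2/q.$$
Letting $q\to\infty$ gives $\mathfrak R_m\ge\frac12$ for every $m$. ∎

## Appendix A. Identities and inequalities for ties

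Let $T_0:=1$. For $i\ge1$ and $y\in\{-1,1\}^{4i}$, let
$$T_i(y):=\tau_i^{-1}\binom{4i}{2i}^{-1}\#\Big\{S\subseteq\{1,\dots,4i\}:\ |S|=2i,\ \sum_{l\in S}y_l=0\Big\}.\tag{A.1}$$
This is the normalized frequency of ties among all halves of the electorate. Averaging over the halves is what keeps it bounded.

**Lemma A.1.** *We have $0\le T_i\le\sqrt2$. If the $y_l$ are independent signs with mean $b$, then $\mathsf ET_i=(1-b^2)^i$.*

*Proof.* The mean is given by (1.3). If $y$ has $s$ positive entries, the count in (A.1) is $\binom si\binom{4i-s}i$. This is at most $\binom{2i}i^2$: either it vanishes, or one can multiply the inequalities $0<(s-l)(4i-s-l)\le(2i-l)^2$ over $0\le l<i$. Therefore
$$T_i\le\frac{\tau_i}{\tau_{2i}}=\prod_{l=i+1}^{2i}\frac{2l}{2l-1}\le\prod_{l=i+1}^{2i}\sqrt{\frac l{l-1}}=\sqrt2.\qquad∎$$

The next formula is an instance of the classical spectral representation of random walks; cf. [10].

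**Lemma A.2.** *For $b\in(0,1]$, $a:=\sqrt{1-b^2}$ and $k\ge0$,*
$$\operatorname{bayes}(k,b)=\frac b{2\pi}\int_0^\pi\frac{(a\cos t)^k}{1-a\cos t}\,dt.$$

*Proof.* We have
$$\operatorname{bayes}(k,b)-\operatorname{bayes}(k+1,b)=\frac b2\,\mathsf P(V_k^b=0)=\frac b{2\pi}\int_0^\pi(a\cos t)^k\,dt.$$
For odd $k$ all three expressions vanish, the first by Theorem B. For even $k$, an extra vote matters only after a tie, and it then lowers the error probability from $\frac12$ to $\frac{1-b}2$. The second equality is (1.3) together with Wallis's integral. It remains to sum the geometric series, using $\operatorname{bayes}(k,b)\to0$. ∎

## Appendix B. Mixing weights from Legendre polynomials

For integers $k,n\ge0$ and $0<\lambda\le\frac12$, put
$$\Pi_k(n):=\prod_{i=0}^{k-1}\frac{n-i}{n+i+1},\qquad\psi_{k,\lambda}(n):=\big(1-(1-\lambda)^n\big)\,\Pi_k(n).\tag{B.1}$$
Both quantities lie in $[0,1]$, vanish for $n<k$, and are nonincreasing in $k$. The second is nondecreasing in $\lambda$.

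**Lemma B.1.** *For $k\ge1$, the sequence*
$$1-\psi_{k,\lambda}(n)+\frac{3k^4\lambda}{n+1},\qquad n\ge0,$$
*is the moment sequence of a finite nonnegative measure on $[0,1]$. Moreover,*
$$1-\psi_{k,\lambda}(n)\le e^{-\lambda n}+\frac{k^2}{n+1}.$$

*Proof.* Let $P_i(t):=\frac1{i!}\frac{d^i}{dt^i}(t^2-t)^i$ be the shifted Legendre polynomials. On $[0,1]$ they satisfy the classical bounds $|P_i|\le1$ and $|P_i'|\le i(i+1)$. Integration by parts gives
$$\int_0^1t^nP_i(t)\,dt=\frac{\Pi_i(n)}{n+i+1}=\frac{\Pi_i(n)-\Pi_{i+1}(n)}{2i+1}.$$
So the polynomial $Q:=\sum_{i<k}(2i+1)P_i$ satisfies
$$1-\Pi_k(n)=\int_0^1t^nQ(t)\,dt,\qquad|Q|\le k^2=Q(1),\qquad|Q'|\le k^4.$$

With $s:=1-\lambda$,
$$1-\psi_{k,\lambda}(n)=s^n+(1-s^n)\int_0^1t^nQ(t)\,dt,$$
which gives the stated inequality. By a change of variable, the right-hand side equals $s^n+\int_0^1t^n\omega(t)\,dt$, where
$$\omega(t):=Q(t)-s^{-1}Q(t/s)\,1\{t\le s\}.$$

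For $t>s$ we have $\omega(t)\ge Q(1)-k^4\lambda\ge-k^4\lambda$. For $t\le s$,
$$|\omega(t)|\le|Q(t)-Q(t/s)|+(s^{-1}-1)\,|Q(t/s)|\le k^4\lambda+2k^2\lambda\le3k^4\lambda.$$
The required measure is therefore the unit mass at $s$ plus the measure with density $\omega+3k^4\lambda\ge0$. ∎
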